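# Optimal Online Collaborative Prediction via the Geometry of Recalibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Parties who see different features of the same examples would like to predict as well as a model that sees every feature, while exchanging only predictions. Collina et al. (2026) showed that this is possible against an adversary under a weak learning condition, but the optimal regret and the necessary amount of interaction have remained unknown. We determine both. In the leading case, where the weak learning modulus is quadratic and each party has a learner with logarithmic regret, the known protocol has regret $\tilde O(T^{55/56})$ and uses polynomially many rounds of conversation per example. We show that the minimax regret is $\tilde\Theta(T^{3/5})$, and that $\Theta(\log\log T)$ rounds of short messages are necessary and sufficient to attain it. For a modulus of any degree $\alpha\ge1$, the optimal exponent is $(2\alpha-1)/(2\alpha+1)$. Our protocol builds on the tangent-line argument that Okoroafor, Kleinberg and Sun (2024) introduced for online recalibration.

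## 1 Introduction

In collaborative prediction, the features of each example are divided among several parties. They hold a short conversation, issue one prediction, and then see the label. Their benchmark is a class of models defined on all the features together. Collina et al. (2026) introduced this problem. They proved that sublinear regret is achievable under a weak learning condition: whenever a joint model beats the best constant, so does a model available to one of the parties. Their analysis leaves open how fast the average regret can decay and how long the conversations must be.

In this paper we answer both questions using an idea from online recalibration. Kuleshov and Ermon (2017) had bounded the regret of a recalibrated forecaster through its calibration error. Okoroafor, Kleinberg and Sun (2024) controlled regret directly. They observed that their payoff vectors lie on tangent lines to the loss curve, so that a grid of spacing $1/m$ costs only $O(1/m^2)$ regret per step. The known analysis of collaborative prediction takes a similar detour, through swap regret. We show that the same geometry removes this detour, and that the resulting bounds are optimal.

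### 1.1 Motivation

**Learning without pooling features.** A physician and an imaging model may both have useful evidence about a patient, in forms that the other cannot read. Two hospitals may be forbidden to merge their records. In such cases it is still possible to exchange predictions. We want protocols that ask each party only to run its own learning algorithm on its own data and report the output.

**Limitations of swap regret.** The weak learning condition is quantified by a modulus $w$: if a joint model beats the best constant by $g$, then a local model beats it by $w(g)$. Consequently, average swap regret $\eta$ against the local models implies average regret $O(w^{-1}(\eta))$ against the joint models. This conversion magnifies every source of error, including discretization. For quadratic $w$, a grid error of $1/m^2$ becomes $1/m$. One then needs a finer grid, which leaves less data for the learner at each grid point.

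**The cost of interaction.** Each round of conversation adds latency to every prediction, and may require a person's attention. Arguments based on agreement show that each round either reduces the loss or brings the parties close together. The error bounds they give decay only polynomially in the number of rounds.

### 1.2 Problem formulation

There are $N$ parties. Party $k$ has a feature space $\mathcal X_k$, a class $\mathcal H_k$ of real-valued functions on $\mathcal X_k$, and an online learner for that class. The benchmark is a class $\mathcal F$ of real-valued functions on $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_N$. Each day $t=1,\dots,T$ proceeds as follows.

1. An adversary picks $x_t\in\mathcal X$, and party $k$ sees only $x_t^k$.
2. The parties converse in rounds. In a round, every party broadcasts one message.
3. The messages and the history of earlier days determine a prediction $p_t\in[0,1]$.
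4. The adversary reveals a label $y_t\in[0,1]$.

We evaluate a protocol by two quantities.

- Its *regret* is
$$\mathrm{Reg}_T=\sup_{f\in\mathcal F}\sum_{t=1}^T\big[(p_t-y_t)^2-(f(x_t)-y_t)^2\big].$$
- Its *conversation length* is the largest number of rounds used on any day.

We ask what regret can be guaranteed from the weak learning condition alone (Definition 1), and what conversation length this requires.

### 1.3 Our results

We give a deterministic protocol whose messages are label predictions of $O(\log T)$ bits. Suppose the local learners need $n$ examples to reach average regret $w(\gamma)$. Then the protocol reaches average regret $O(\gamma)$ against $\mathcal F$ after $O(n/\sqrt\gamma)$ days, using $O(\log\log(1/\gamma))$ rounds per day (Theorem 7). It never evaluates a member of $\mathcal F$.

When $w(g)=cg^\alpha$ and the local learners have regret at most $R$, this gives
$$\mathrm{Reg}_T=O\Big((R+\log 2N)^{\frac{2}{2\alpha+1}}\;T^{\frac{2\alpha-1}{2\alpha+1}}\Big).$$
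For every $\alpha\ge1$, the dependence on $R$ and $T$ is optimal up to a logarithmic factor, even with unlimited communication (Theorem 8). For quadratic $w$, any protocol with messages of polylogarithmic length and regret $T^{1-\Omega(1)}$ needs $(1-o(1))\log_2\log T$ rounds (Theorem 9). Ours uses $2\log_2\log T+O(1)$.

The table shows the case of quadratic $w$ and logarithmic local regret.

| | Regret | Rounds per day |
|---|---|---|
| Collina et al. (2026) | $\tilde O(T^{55/56})$ | $T^{\Omega(1)}$ |
| Our protocol | $\tilde O(T^{3/5})$ | $O(\log\log T)$ |
| Our lower bounds | $\Omega(T^{3/5})$ | $\Omega(\log\log T)$ |

The number of days needed for average regret $\gamma$ therefore falls from about $\gamma^{-56}$ to about $\gamma^{-5/2}$.

### 1.4 Comparison to prior work

**Collaborative prediction.** The model and the weak learning condition are due to Collina et al. (2026), who build on the agreement protocols of Aaronson (2005) and Collina et al. (2025). They show that the condition holds with quadratic modulus for sums of bounded star-shaped classes, including norm-bounded linear classes. Their guarantee applies to any parties with low conversation swap regret, whereas we prescribe what the parties do. Our lower bounds concern the worst case under weak learning, and particular classes can be easier. For sums of linear classes, distributed gradient descent already gives regret $O(\sqrt T)$.

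**Swap regret and boosting.** Boosting for regression through level sets is due to Globus-Harris et al. (2023). Running one online regression algorithm per grid point appears in Garg et al. (2024). Fishelson et al. (2025) obtain swap regret $\tilde O(T^{1/3})$ against constants. Even granting that rate against all local models, and allowing unlimited communication, the conversion of Section 1.1 gives only $\tilde O(T^{1-2/(3\alpha)})$. This is $T^{2/3}$ for $\alpha=2$, and is worse than our bound for every $\alpha>1$. We also borrow the device of scaling a weak learner's output by the inverse of its edge, as in Brukhim et al. (2020).

**Recalibration.** Okoroafor, Kleinberg and Sun (2024), extending the approachability arguments of Foster (1999) and Abernethy et al. (2011), obtain average regret $O(1/m^2+\sqrt{m/T})$, which optimizes to $T^{-2/5}$. Hu, Tian and Yang (2026) have since improved this for recalibration. In our problem the same expression arises for $\alpha=2$, and it is tight.

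We make two changes to their argument. First, the grid point that is updated may depend on the label. This device comes from Gupta and Ramdas (2022) and Arunachaleswaran et al. (2025), and we show that it is compatible with a second-order discretization error. Second, we replace binary search by a search that converges quadratically.

**Other models of aggregation.** Frongillo et al. (2023), Bedaywi et al. (2026) and Bateni et al. (2026) study aggregation of distributed information when examples come from a fixed distribution. Our upper bounds hold for every sequence.

## 2 Background

### 2.1 Weak Learning

Let $\mathcal H=\bigcup_k\mathcal H_k$, viewed as a class of functions on $\mathcal X$. We assume that it contains the constants in $[0,1]$. Let $\mathcal D$ be a finitely supported distribution on $\mathcal X\times[0,1]$ with label mean $\mu$. The *advantage* of a function $h$ is its improvement over the best constant:
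$$\mathrm{adv}_{\mathcal D}(h)=\mathrm{Var}(y)-\mathbb E(h(x)-y)^2=\mathbb E\big[2(h(x)-\mu)(y-\mu)-(h(x)-\mu)^2\big].\tag{1}$$

**Definition 1** (Collina et al., 2026). Let $w:[0,1]\to[0,1]$ be continuous, convex and strictly increasing, with $w(g)\le g$. The *$w$-weak learning condition* holds if, for every $\mathcal D$ and every $f\in\mathcal F$ with $\mathrm{adv}_{\mathcal D}(f)>0$,
$$\sup_{h\in\mathcal H}\mathrm{adv}_{\mathcal D}(h)\ \ge\ w\big(\mathrm{adv}_{\mathcal D}(f)\big).$$

### 2.2 Local Learners

**Definition 2.** A *local learner* for party $k$ is a deterministic rule that maps past examples in $\mathcal X_k\times[0,1]$ and a current feature to a prediction in $[0,1]$. It has *regret* $\varrho$ if, on every sequence of $n\le T$ examples, its total squared loss exceeds that of each $h\in\mathcal H_k$ by at most $\varrho(n)$.

We assume that every party has such a learner, for a common bound $\varrho$ that is nonnegative, nondecreasing and concave on $[0,T]$. Define
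$$R(n)=\varrho(n)+2\ln N+1 .$$
Standard arguments, given in Appendix A.1, combine the local learners into one that accepts weighted examples.

**Lemma 3.** There is a deterministic *pooled learner* with the following properties.

1. Evaluating it on $x\in\mathcal X$ requires each party to broadcast one prediction in $\{0,\frac1T,\dots,1\}$, computed from that party's features. Updating it after the evaluation requires no further communication.
2. On any sequence of at most $T$ examples $(x_s,y_s)$ with weights $\omega_s\in[0,1]$, its predictions $q_s\in[0,1]$ satisfy, for all $h\in\mathcal H$,
$$\sum_s\omega_s\big[(q_s-y_s)^2-(h(x_s)-y_s)^2\big]\le R\Big(\sum_s\omega_s\Big).$$

The weight $\omega_s$ may be revealed together with $y_s$.

### 2.3 Properness and Tangent Lines

For $q\in[0,1]$, let $\ell_q=(q^2,(1-q)^2)$ be the vector of losses on the labels $0$ and $1$. Squared loss is a proper scoring rule:
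$$(1-v)\,\ell_q(0)+v\,\ell_q(1)=v(1-v)+(q-v)^2 .\tag{2}$$
Call a vector $F=(F(0),F(1))\in\mathbb R^2$ *admissible at $v$* if
$$(1-v)F(0)+vF(1)\ge v(1-v).$$
Geometrically, $F$ lies on or above the tangent to the curve $\{\ell_q\}$ at $\ell_v$. An admissible vector may lie far below the curve itself, and one of its coordinates may be negative.

## 3 Collaboration via Tangent Lines

We attach an admissible vector to each point of a grid. Weak learning shows that these vectors are, in total, at least as good as the losses of any joint model. We then find a single prediction that is nearly as good as the vectors.

### 3.1 Reduction

Fix an integer $m\ge1$ and a number $\gamma\in(0,1]$. Put $v_i=i/m$ for $0\le i\le m$, and $\lambda=\gamma/w(\gamma)\ge1$. The parties keep one pooled learner for each $i$. Let $q_{t,i}$ be the prediction that learner $i$ would make on $x_t$, and define the *surrogate loss vector*
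$$F_{t,i}=\ell_{v_i}+\lambda\,(\ell_{q_{t,i}}-\ell_{v_i}).\tag{3}$$
This vector magnifies the learner's improvement over $v_i$ by a factor of $\lambda$. By (2), it is admissible at $v_i$ however large $\lambda$ is.

We split day $t$ into two binary examples, $(x_t,1)$ with weight $\omega_{t,1}=y_t$ and $(x_t,0)$ with weight $\omega_{t,0}=1-y_t$. A difference of squared losses is affine in the label, so for all real $p,p'$,
$$(p-y_t)^2-(p'-y_t)^2=\sum_{b\in\{0,1\}}\omega_{t,b}\big[(p-b)^2-(p'-b)^2\big].\tag{4}$$
Each pair $(t,b)$ will be *charged* to at most one grid point, and learner $i$ is trained only on the examples charged to $i$. If both examples of a day are charged to $i$, the learner receives the single example $(x_t,y_t)$ with weight $1$. By (4), this does not change its regret.

Let $E_i$ be the set of pairs charged to $i$, and let $n_i$ be their total weight.

**Lemma 4.** Assume the $w$-weak learning condition. For every charging rule, every $i$ and every $f\in\mathcal F$,
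$$\sum_{(t,b)\in E_i}\omega_{t,b}\big[F_{t,i}(b)-(f(x_t)-b)^2\big]\le\gamma n_i+\lambda R(n_i).$$

*Proof.* Assume $n_i>0$. Let $\mathcal D$ be the weighted empirical distribution of the examples in $E_i$. Let $V$ be its label variance, and put $g=\max\{0,\mathrm{adv}_{\mathcal D}(f)\}$. Weak learning gives $\sup_{h\in\mathcal H}\mathrm{adv}_{\mathcal D}(h)\ge w(g)$; when $g=0$ this holds because $\mathcal H$ contains the constants.

By Lemma 3, learner $i$ has weighted loss at most $n_i(V-w(g))+R(n_i)$ on $E_i$. The constant $v_i$ has weighted loss at least $n_iV$. Since $\lambda\ge1$, definition (3) yields
$$\sum_{(t,b)\in E_i}\omega_{t,b}F_{t,i}(b)\le n_i\big(V-\lambda w(g)\big)+\lambda R(n_i).$$
The weighted loss of $f$ is at least $n_i(V-g)$, so it remains to check that $g-\lambda w(g)\le\gamma$. This is clear if $g\le\gamma$. Otherwise, convexity and $w(0)=0$ give $w(g)/g\ge w(\gamma)/\gamma=1/\lambda$. ∎

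### 3.2 Proof that the Surrogate Losses Are Attainable

The recalibration argument would now mix the vectors at two adjacent grid points. The error of such a mixture has a first-order term proportional to the displacement along the tangents, and here that displacement can be of order $\lambda$. Lemma 4 gives us more freedom, because the two labels may be charged to different grid points. It is therefore enough to compete with the *coordinatewise maximum* of the surrogate vectors.

**Lemma 5.** Let $F_0,\dots,F_m\in\mathbb R^2$, with each $F_i$ admissible at $v_i$. There is a search that runs for at most $2\lceil\log_2\log_2(4m^2)\rceil$ rounds, inspects two of the vectors in each round, and returns $p\in[0,1]$ such that
$$(p-b)^2\le L_b+\frac1{2m^2}\qquad\text{for }b=0,1.$$
Here $L_b$ is the maximum of $0$ and the values $F_i(b)$ over the inspected indices $i$.

We describe the search here and analyze it in Appendix A.2. Put $\delta=1/(4m^2)$. From the vectors inspected so far, compute
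$$A_b=\sqrt{L_b+\delta},\qquad p=\frac{A_0}{A_0+A_1}.\tag{5}$$
If $(A_0+A_1)^2\ge1-\delta$, return $p$. Otherwise inspect the two grid points on either side of $p$ and repeat.

Inspecting these two neighbors moves the point $(A_0^2,A_1^2)$ to a position on or above the tangent at $p$. The slack $\delta$ pays for the distance to the grid, and this is the second-order phenomenon from recalibration. The point moves only up and to the right, and a tangent approximates the curve to second order. As in Newton's method, the remaining gap to the curve is therefore eventually squared in each round.

### 3.3 Efficient Protocol via Online Regression

**Theorem 6.** Assume the $w$-weak learning condition. For every $m\ge1$ and $\gamma\in(0,1]$, Algorithm 1 has conversation length at most $2\lceil\log_2\log_2(4m^2)\rceil$ and uses messages of $O(\log T)$ bits. On every sequence of examples,
$$\mathrm{Reg}_T\le\frac{T}{2m^2}+\gamma T+\frac{\gamma}{w(\gamma)}\,(m+1)\,R\Big(\frac{T}{m+1}\Big).$$

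> **Algorithm 1: Online Collaboration**
>
> Input: $m$ and $\gamma$. Initialize pooled learners $0,\dots,m$.
>
> For $t=1,\dots,T$:
>
> 1. Set $L_0=L_1=0$ and $i_0=i_1=\bot$. Compute $A_0,A_1,p$ by (5).
> 2. While $(A_0+A_1)^2<1-\delta$, hold one round:
>    - For $i\in\{\lfloor mp\rfloor,\lfloor mp\rfloor+1\}$, every party broadcasts its prediction for learner $i$, and all compute $F_{t,i}$ by (3).
>    - For each such $i$ and each $b$, if $F_{t,i}(b)>L_b$, set $L_b=F_{t,i}(b)$ and $i_b=i$.
>    - Recompute $A_0,A_1,p$ by (5).
> 3. Predict $p_t=p$ and observe $y_t$.
> 4. For each $b$ with $i_b\ne\bot$, charge $(t,b)$ to $i_b$. Update the charged learners as in Section 3.1.

*Proof.* The communication bounds follow from Lemmas 3 and 5. Fix $f\in\mathcal F$, and let $L_{t,b}$ be the final value of $L_b$ on day $t$. By (4) and Lemma 5, the regret to $f$ is at most
$$\frac{T}{2m^2}+\sum_{t,b}\omega_{t,b}\big[L_{t,b}-(f(x_t)-b)^2\big].$$
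An uncharged pair has $L_{t,b}=0$, so its term is nonpositive. A pair in $E_i$ has $L_{t,b}=F_{t,i}(b)$. By Lemma 4, the sum is at most $\sum_i[\gamma n_i+\lambda R(n_i)]$. Finally, $\sum_in_i\le T$, and $R$ is concave and nondecreasing. ∎

The discretization term $T/(2m^2)$ is not multiplied by $\gamma/w(\gamma)$. This is the source of the improvement over the route through swap regret. Each day requires $O(\log\log(4m))$ evaluations and at most two updates of pooled learners.

## 4 Convergence Rates

We now tune the parameters and show that the resulting rates are optimal.

**Theorem 7.** Assume the $w$-weak learning condition, and run Algorithm 1 with $m=\lceil\gamma^{-1/2}\rceil$.

1. If $n>0$ satisfies $R(n)\le w(\gamma)\,n$ and $T\ge3n/\sqrt\gamma$, then $\mathrm{Reg}_T\le\frac52\gamma T$.
2. Suppose $w(g)=cg^\alpha$ and $R(T)\le T$. With $\gamma=(R(T)/T)^{2/(2\alpha+1)}$, the conversation length is at most $2\log_2\log T+O(1)$, and
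$$\mathrm{Reg}_T\le\Big(\frac32+\frac3c\Big)\,R(T)^{\frac2{2\alpha+1}}\;T^{\frac{2\alpha-1}{2\alpha+1}}.$$

*Proof.* The first two terms in Theorem 6 sum to at most $\frac32\gamma T$, and $m+1\le3/\sqrt\gamma$.

For part 1, we have $T/(m+1)\ge n$, and $R(s)/s$ is nonincreasing. Hence the third term is at most $\gamma T$.

For part 2, the third term is at most $3c^{-1}\gamma^{1/2-\alpha}R(T)=3c^{-1}\gamma T$. The bound on the conversation length follows from $m\le T^{1/3}+1$. ∎

The first lower bound needs only one party, so it holds regardless of communication.

**Theorem 8.** Let $\alpha\ge1$ and $c_\alpha=10^{-4}8^{-\alpha}$. Let $D,T$ be positive integers with $(D/T)^{2/(2\alpha+1)}\le1/64$. There is a one-party instance that satisfies weak learning with $w(g)=c_\alpha g^\alpha$ and has a local learner with regret $O(D\log T)$, on which every randomized forecaster can be forced to have
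$$\mathbb E\,\mathrm{Reg}_T\ge\tfrac16\,D^{\frac2{2\alpha+1}}\;T^{\frac{2\alpha-1}{2\alpha+1}}.$$

**Theorem 9.** Let $r,C\ge1$ and $T\ge2$ be integers. There is a two-party instance that satisfies weak learning with $w(g)=g^2/16$ and has local learners with regret $O(\log T+r\log(2rC))$, on which every randomized protocol with conversation length $r$ and $C$-bit messages can be forced to have
$$\mathbb E\,\mathrm{Reg}_T\ge T\,(256\,r^2C)^{-2^{r+2}}.$$

The proofs are in Appendices B and C. Both adversaries are oblivious and use binary labels.

Take $C=\mathrm{polylog}(T)$ and $r\le\log_2\log T$ in Theorem 9. The local regret is then $O(\log T)$, and regret $T^{1-\Omega(1)}$ requires
$$r\ge\log_2\log T-\log_2\log\log T-O(1).$$
Together, the three theorems establish our two rows of the table in Section 1.3.

## A Deferred Proofs

### A.1 Proof of Lemma 3

**Weights.** Fix a weighted sequence, and let $\xi_s\sim\mathrm{Bernoulli}(\omega_s)$ be independent. Let $\hat q_s^k$ be the prediction of party $k$'s learner on $x_s^k$ after training on the earlier examples $s'$ with $\xi_{s'}=1$. Put $\bar q_s^k=\mathbb E\,\hat q_s^k$. This is a deterministic function of $x_s^k$ and the party's earlier weighted examples.

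Since $\hat q_s^k$ is independent of $\xi_s$, two uses of Jensen's inequality give, for $h\in\mathcal H_k$,
$$\sum_s\omega_s\big[(\bar q^k_s-y_s)^2-(h(x_s)-y_s)^2\big]\le\mathbb E\sum_s\xi_s\big[(\hat q^k_s-y_s)^2-(h(x_s)-y_s)^2\big]\le\mathbb E\,\varrho\Big(\sum_s\xi_s\Big)\le\varrho\Big(\sum_s\omega_s\Big).$$
This holds for every sequence, including one chosen in response to the predictions. Party $k$ broadcasts the multiple $q_s^k$ of $1/T$ nearest to $\bar q_s^k$. Rounding adds at most $1$ to its total loss.

**Pooling.** We use exponential weights (Cesa-Bianchi and Lugosi, 2006). Let
$$W_s^k=\exp\Big(-\tfrac12\sum_{s'<s}\omega_{s'}(q^k_{s'}-y_{s'})^2\Big),\qquad q_s=\frac{\sum_kW^k_sq^k_s}{\sum_kW^k_s}.$$
Every party can compute these quantities. The map $q\mapsto e^{-\omega_s(q-y_s)^2/2}$ is concave on $[0,1]$, so
$$\sum_kW^k_{s+1}\le e^{-\omega_s(q_s-y_s)^2/2}\sum_kW^k_s .$$
Multiplying over $s$ shows that the pooled loss exceeds each party's loss by at most $2\ln N$. ∎

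With binary labels, all weights in Algorithm 1 are $0$ or $1$, and the local learners are used unchanged. With real labels, a learner that already accepts weights needs no averaging. For any other learner, $\bar q_s^k$ can be estimated to within $1/T$, with high probability, from polynomially many fresh subsamples.

The pooling argument also proves a fact used in the lower bounds.

**Fact 10.** Suppose that every member of a class, after clipping to $[0,1]$, is uniformly within $1/T$ of one of $K$ fixed $[0,1]$-valued functions. Then the class has a learner with regret at most $2\ln K+2$.

### A.2 Proof of Lemma 5

**Accuracy.** By (5), $A_b^2=(p-b)^2(A_0+A_1)^2$ for both values of $b$. When the search stops,
$$(p-b)^2-A_b^2=(p-b)^2\big(1-(A_0+A_1)^2\big)\le\delta .$$
Hence $(p-b)^2\le L_b+2\delta$, as required.

**One round.** Define the potential
$$\psi=\frac{1-(A_0+A_1)^2}{A_0A_1}.$$
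Consider a round that starts with values $A_0,A_1,p,\psi$ and after which the search continues. Mark the new values with primes, and write $A_b'=s_bA_b$ with $s_b\ge1$. We claim that
$$\psi'\le\min\{\sqrt\psi,\ \psi^2/4\}.\tag{6}$$

Since $0<p<1$, the index $j=\lfloor mp\rfloor$ lies in $\{0,\dots,m-1\}$. By admissibility, the affine function $v\mapsto(1-v)L_0'+vL_1'$ is at least $v(1-v)$ at $v_j$ and at $v_{j+1}$. Between these points, $v(1-v)$ exceeds its chord by at most $1/(4m^2)=\delta$. Therefore
$$(1-p)(A_0')^2+p\,(A_1')^2\ge p(1-p).$$
Dividing by $p(1-p)$ and using (5) gives $(A_0+A_1)(s_0^2A_0+s_1^2A_1)\ge1$. It follows that
$$1-(A_0'+A_1')^2\le(A_0+A_1)(s_0^2A_0+s_1^2A_1)-(s_0A_0+s_1A_1)^2=A_0A_1(s_0-s_1)^2 .$$
The numerator of the potential also cannot increase. We thus have the two bounds
$$0<\psi'\le\frac{(s_0-s_1)^2}{s_0s_1},\qquad\psi'\le\frac{\psi}{s_0s_1}.\tag{7}$$
Multiplying them and using $|s_0-s_1|\le s_0s_1$ gives $\psi'\le\sqrt\psi$.

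Because the search continues, $s_0A_0+s_1A_1<1$. Hence
$$s_0-1\le\frac{1-A_0-A_1}{A_0}=\psi\cdot\frac{A_1}{1+A_0+A_1}\le\frac\psi2 .$$
The same bound holds for $s_1-1$. So $|s_0-s_1|\le\psi/2$, and the first bound in (7) gives $\psi'\le\psi^2/4$. This proves (6).

**Number of rounds.** As long as the search continues, $1-(A_0+A_1)^2>\delta$ and $A_0A_1\le1/4$, so $\psi>4\delta$. Initially $\psi\le1/\delta$.

Let $\rho=\lceil\log_2\log_2(1/\delta)\rceil$, and suppose the search continues after $2\rho$ rounds. By (6), the first $\rho$ rounds bring $\psi$ down to at most $2$. Each later round replaces $\psi/4$ by at most its square. After $2\rho$ rounds, $\psi/4\le2^{-2^\rho}\le\delta$, a contradiction. ∎

## B Lower Bound on Regret

We prove Theorem 8. The benchmark consists of arbitrary small perturbations of the identity function. A perturbation helps only where the identity is close to the label mean, so a local model can recover part of its advantage by changing a few values.

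### B.1 The Instance

Let $\gamma=(D/T)^{2/(2\alpha+1)}\le1/64$, so that $\gamma T=D\gamma^{1/2-\alpha}\ge1$. Choose an amplitude $a$ and a number of points $M$ as follows.

- If $\alpha\ge3/2$, let $a=\gamma$ and $M=T$. Then $D/M=a^{\alpha+1/2}$.
- If $\alpha<3/2$, let $a=\sqrt\gamma$ and $M=\lceil32\gamma T\rceil$. Then $a^{2\alpha-1}/33\le D/M\le a^{2\alpha-1}/32$.

In both cases,
$$a\le\tfrac18,\qquad D/M\le a,\qquad32a^2T\le M\le T.\tag{8}$$

The feature space consists of the points $u_j=\frac38+\frac j{4M}$ for $1\le j\le M$. The benchmark $\mathcal F$ consists of the functions $f_\sigma(u_j)=u_j+a\sigma_j$ for $\sigma\in\{\pm1\}^M$. The class $\mathcal H$ has two kinds of members:

- (i) functions with values in $[0,1]$ that are constant outside a set of at most $D$ points;
- (ii) functions $x\mapsto b+\frac18(x-b)\mathbf 1[x\notin I]$, where $b\in[0,1]$ and $I$ is a possibly empty set of consecutive points.

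Rounding the real parameters to multiples of $1/T$ leaves $T^{O(D)}$ functions. Fact 10 then gives a local learner with regret $O(D\log T)$.

### B.2 Verifying Weak Learning

Fix a distribution $\mathcal D$ with label mean $\mu$. Let
$$\pi_j=\Pr[x=u_j],\qquad z_j=u_j-\mu,\qquad e_j=\mathbb E[y\mid x=u_j]-\mu,$$
with $e_j=0$ if $\pi_j=0$. Suppose $g=\mathrm{adv}_{\mathcal D}(f_\sigma)>0$, and let $\eta=\sup_{h\in\mathcal H}\mathrm{adv}_{\mathcal D}(h)$. We must show that $\eta\ge c_\alpha g^\alpha$. This is immediate if $\eta\ge g/32$, so assume $\eta<g/32$.

**Using functions of type (ii).** By (1),
$$g=\sum_j\pi_j\big[2(z_j+a\sigma_j)e_j-(z_j+a\sigma_j)^2\big].$$
Call $j$ *near* if $|z_j|\le2a$, and *far* otherwise.

For near $j$, the bracket is at most $r_j:=\min\{e_j^2,\,6a|e_j|\}$. For far $j$, we have $|z_j+a\sigma_j|\ge|z_j|/2$, so the bracket is at most
$$\big(2z_je_j-z_j^2/8\big)+r_j,\qquad\text{where }r_j:=2a|e_j|-z_j^2/8 .$$
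Take the function of type (ii) with $b=\mu$ and with $I$ the set of near points. Its advantage is $\frac18\sum_{j\text{ far}}\pi_j(2z_je_j-z_j^2/8)$, and this is at most $\eta$. Hence
$$\tfrac34g\le g-8\eta\le\sum_j\pi_jr_j .\tag{9}$$
Every $j$ satisfies $r_j\le6a|e_j|\le6a$. In particular, $g\le8a$.

**Using functions of type (i).** For a set $J$ of at most $D$ points, the function equal to $\mu+e_j$ on $J$ and to $\mu$ elsewhere has advantage $\sum_{j\in J}\pi_je_j^2\le\eta$. At most $8Ms+1$ points satisfy $|z_j|\le s$. Put $\Lambda=10M\eta/D$. Since $D/M\le a$, every $s\ge2a$ satisfies
$$\sum_{|z_j|\le s}\pi_je_j^2\le\Big(\frac{8Ms}D+2\Big)\eta\le\Lambda s.\tag{10}$$
For far $j$, the AM–GM inequality gives $r_j\le8a^2e_j^2/z_j^2$. Applying (10) to the ranges $2^ls<|z_j|\le2^{l+1}s$ gives, for $s\ge2a$,
$$\sum_{|z_j|>s}\pi_jr_j\le8a^2\sum_{l\ge0}\frac{\Lambda2^{l+1}s}{4^ls^2}=\frac{32a^2\Lambda}s.\tag{11}$$

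**Choosing the cutoff.** First take $s=2a$, and use $r_j\le e_j^2$ for near $j$. Then (9)–(11) give $\frac34g\le18a\Lambda$, so
$$\Lambda\ge\frac g{24a}.\tag{12}$$
Next suppose $g\ge16a^2$, and take $s=\sqrt g/2\ge2a$. For $|z_j|\le s$, use $r_j\le6a|e_j|\le s^2+9a^2e_j^2/s^2$. Now (9)–(11) give $\frac34g\le s^2+41a^2\Lambda/s$, so
$$\Lambda\ge\frac{g^{3/2}}{164a^2}.$$
When $g<16a^2$, this last bound follows from (12). In all cases, therefore,
$$\eta\ge\frac{D}{1640M}\max\Big\{\frac ga,\ \frac{g^{3/2}}{a^2}\Big\}.$$

If $\alpha\ge3/2$, we use $D/M=a^{\alpha+1/2}$ and $a\ge g/8$ to get $\eta\ge8^{3/2-\alpha}g^\alpha/1640$.

If $1\le\alpha<3/2$, put $\theta=g/a^2$. The maximum equals $a\max\{\theta,\theta^{3/2}\}\ge a\theta^\alpha=a^{1-2\alpha}g^\alpha$. Hence $\eta\ge g^\alpha/(33\cdot1640)$.

Both bounds are at least $c_\alpha g^\alpha$.

### B.3 The Adversary

We use a standard argument with random labels (see Rakhlin and Sridharan, 2014). The adversary presents $u_1,\dots,u_M$ cyclically. On each occurrence of $u_j$ it draws an independent $\mathrm{Bernoulli}(u_j)$ label. The point $u_j$ occurs $T_j$ times, where $T/(2M)\le T_j\le2T/M$. Let $Z_j$ be the sum of $y_t-u_j$ over these days.

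No forecaster has smaller expected loss than the one that predicts $u_j$ on $u_j$. The best $f_\sigma$ in hindsight improves on that forecaster by $\sum_j(2a|Z_j|-T_ja^2)$.

Let $\tau=u_j(1-u_j)\ge15/64$. A centered label has fourth moment $\tau(1-3\tau)\le3\tau^2$, so $\mathbb EZ_j^4\le3(T_j\tau)^2$. By Hölder's inequality,
$$\mathbb E|Z_j|\ge\frac{(\mathbb EZ_j^2)^{3/2}}{(\mathbb EZ_j^4)^{1/2}}\ge\sqrt{T_j\tau/3}\ge\tfrac14\sqrt{T_j}.$$
By (8), $a\sqrt{T_j}\le1/4$. Therefore
$$\mathbb E\,\mathrm{Reg}_T\ge\sum_j\tfrac14a\sqrt{T_j}\ge\tfrac16a\sqrt{MT}\ge\tfrac16\gamma T .\qquad∎$$

## C Lower Bound on Conversation Length

We prove Theorem 9 by encoding pointer jumping in the digits of a single joint model. The scales of the digits shrink doubly exponentially, which is fast enough to preserve weak learning.

### C.1 The Instance

Let $B=16r^2C$ and $d=r+1$. Consider the complete $B$-ary tree of depth $d$, whose nodes are strings over $\{0,\dots,B-1\}$. A feature vector $x$ assigns a pointer $x(\nu)\in\{0,\dots,B-1\}$ to each internal node $\nu$. Party 1 owns the pointers at even depths, including the root. Party 2 owns the rest. Following the pointers from the root leads to a leaf $z(x)=z_1\cdots z_d$.

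Let $\epsilon_0=1$ and $\epsilon_{j+1}=\epsilon_j^2/(16B)$, so that $\epsilon_j=(16B)^{1-2^j}$. Give the leaf $u$ the value $\mathrm{val}(u)=\sum_{j=1}^d\epsilon_ju_j$. The benchmark contains the single function $f(x)=\mathrm{val}(z(x))$.

For every $j\ge0$,
$$\sum_{l>j}(B-1)\epsilon_l\le B\epsilon_{j+1}=\epsilon_j^2/16.\tag{13}$$
Hence all values lie in $[0,1]$. Moreover, two leaves that first differ in position $j$ have values at least $\frac{15}{16}\epsilon_j$ apart.

For a leaf $u$, read the pointers along the fixed path to $u$:
$$G_u(x)=\sum_{j=1}^d\epsilon_j\,x(u_1\cdots u_{j-1})=G^1_u(x^1)+G^2_u(x^2).$$
Here $G_u^k\in[0,1]$ collects the terms owned by party $k$. Let $\mathcal H_k$ consist of the functions $b+\theta G^k_u$, for all leaves $u$ and all $b,\theta\in[-1,1]$. Fact 10 gives local learners with regret $O(\log T+d\log B)$.

### C.2 Verifying Weak Learning

Fix $\mathcal D$ with label mean $\mu$, and let $u$ be a leaf whose value is nearest to $\mu$. We claim that, for all $x$,
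$$|G_u(x)-f(x)|\le\tfrac12(f(x)-\mu)^2 .\tag{14}$$
If $z(x)=u$, the left side is zero. Otherwise let $j$ be the first position where $z(x)$ and $u$ differ. The first $j$ terms of $G_u(x)$ and $f(x)$ coincide, so the left side is at most $\epsilon_j^2/16$ by (13). By the choice of $u$,
$$|f(x)-\mu|\ge\tfrac12|f(x)-\mathrm{val}(u)|\ge\tfrac{15}{32}\epsilon_j .$$
Since $\frac12(\frac{15}{32})^2\ge\frac1{16}$, this proves (14).

Let $g=\mathrm{adv}_{\mathcal D}(f)>0$. By (1), (14) and $|y-\mu|\le1$, we have $g\le2\,\mathrm{Cov}(G_u,y)$. So for some $k$, the covariance $\theta=\mathrm{Cov}(G^k_u,y)$ lies in $[g/4,1]$. The function $\mu+\theta(G_u^k-\mathbb EG_u^k)$ belongs to $\mathcal H_k$. Its advantage is $2\theta^2-\theta^2\,\mathrm{Var}(G_u^k)\ge g^2/16$.

### C.3 Round Elimination

The next lemma is a standard round elimination argument (Miltersen et al., 1998; Klauck et al., 2001). We include the proof to fix the constants.

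**Lemma 11.** Let the pointers of a depth-$j$ tree be independent and uniform. Suppose the parties send $j$ alternating messages, beginning with the party that does not own the root. The first $j-1$ messages have $2C$ bits each, and the last is a guess of the final digit $z_j$. Then the best success probability $P_j$ is at most $1/B+(j-1)\sqrt{C/B}$.

*Proof.* By averaging, randomness does not increase $P_j$. Clearly $P_1=1/B$.

Let $j>1$ and fix a deterministic protocol. The first speaker's input consists of independent parts $Y_0,\dots,Y_{B-1}$, one for each subtree of the root. Its message $\Pi$ satisfies $\sum_bI(Y_b;\Pi)\le2C\ln2$. The root pointer $z_1$ is uniform and independent of this input. By the inequalities of Pinsker and Jensen, the law of $Y_{z_1}$ given $(z_1,\Pi)$ is within total variation distance $\sqrt{C/B}$ of uniform, on average over $(z_1,\Pi)$.

Fix a value of $(z_1,\Pi)$. The two inputs remain independent under this conditioning, and the second speaker's other pointers remain uniform. Given a uniform instance of depth $j-1$, the parties place it in subtree $z_1$. Each privately samples the rest of its input from the conditional law, choosing arbitrarily if the conditioning event has probability zero. They then send the remaining $j-1$ messages.

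The new first speaker does not own the new root, so this protocol succeeds with probability at most $P_{j-1}$. Its success probability differs from the original conditional one by at most the total variation distance above. Averaging gives $P_j\le P_{j-1}+\sqrt{C/B}$. ∎

### C.4 Proof of Theorem 9

Each day the adversary draws fresh uniform pointers $x_t$ and a label $y_t\sim\mathrm{Bernoulli}(f(x_t))$. Then
$$\mathbb E\,\mathrm{Reg}_T=\sum_t\mathbb E\,(p_t-f(x_t))^2 .$$
Fix a day, and condition on all earlier days and on the protocol's random bits. What remains is a deterministic $r$-round protocol on a uniform input.

We simulate it by alternating messages, beginning with party 2. For $j\le r$, the $j$-th message contains its sender's broadcasts from rounds $j-1$ and $j$, where round $0$ is empty. After $r$ such messages, the next speaker knows the entire conversation and hence knows $p_t$. It guesses the final digit of a leaf whose value is nearest to $p_t$. By Lemma 11, this guess is correct with probability at most $1/B+r\sqrt{C/B}\le1/2$.

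Distinct leaves have values at least $\epsilon_d/2$ apart, so the guess is correct whenever $|p_t-f(x_t)|<\epsilon_d/4$. Therefore
$$\mathbb E\,(p_t-f(x_t))^2\ge\frac{\epsilon_d^2}{32}=\frac{(16B)^{2-2^{r+2}}}{32}\ge(256\,r^2C)^{-2^{r+2}}.$$
Summing over the $T$ days completes the proof. ∎
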